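# Learning on adaptive partitions with local bounds on the response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a regression function on the unit cube from $m$ independent observations with $|y|\le M$. The benchmark is approximation by piecewise polynomials of fixed degree on dyadic partitions. Binev, Cohen, Dahmen and DeVore obtained estimates in probability, under a regularity assumption on the marginal measure, in which every cell costs the same multiple of $\log m/m$. We construct an estimator, with no parameter other than the degree, for which a cube $I$ costs only $M_I^2/m$. Here $M_I\le M$ is the uniform distance from the response to the polynomials on $I$. For every marginal measure, we prove an oracle inequality with exponential tails in which these costs are summed over the cells and the branching nodes of the partition, with one further term $M^2/m$. When the cells are well sampled, only the cells contribute, up to an exponentially small remainder. That sum cannot be improved in order even if the partition and the $M_I$ are known.

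*Key words:* regression, adaptive partitioning, estimates in probability, heteroscedastic noise.

## 1 Introduction

Our subject is the accuracy, in probability, of regression estimators that compete with piecewise polynomials on adaptive partitions. The setting is that of Binev, Cohen, Dahmen and DeVore [4]. Let $X=[0,1]^d$, and let $\rho$ be an unknown Borel probability measure on $Z=X\times\mathbb R$ with marginal $\rho_X$. Throughout,
$$|y|\le M\quad\text{almost surely.}\tag{1.1}$$
From a sample $\mathbf z$ of $m\ge5$ independent observations $z_i=(x_i,y_i)$, we want to build an estimator $f_{\mathbf z}$ of $f_\rho(x)=\mathbb E(y\,|\,x)$. The error is measured in the norm $\|\cdot\|$ of $L_2(X,\rho_X)$. We write $\Pi_K$ for the polynomials of total degree at most $K$, and $\lambda=\dim\Pi_K$. Unless stated otherwise, constants $C$ depend only on $d$ and $K$.

Piecewise constants were treated in [3]. For general $K$, the main result of [4], Theorem 4.5, states that a thresholding estimator satisfies
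$$\mathbb P\Big\{\|f_\rho-f_{\mathbf z}\|\ge c\Big(\frac{\log m}{m}\Big)^{\frac s{2s+1}}\Big\}\le m^{-\beta}.\tag{1.2}$$
It assumes that $f_\rho$ lies in a class $\mathcal B^s$, which gives the rate $N^{-s}$ on adaptive partitions with $N$ cells, and in a class $\mathcal A^\gamma$, which gives some rate on uniform partitions. It also requires *Assumption A*: on each dyadic cube $I$, the space $\Pi_K$ has an $L_2(I,\rho_X)$-orthonormal basis bounded by $C_A\rho_X(I)^{-1/2}$. The threshold depends on $M,\beta,\gamma$ and $C_A$.

The estimate (1.2) comes from charging all cells equally. Yet a cell on which the data lie close to a polynomial should be cheap, however large or noisy the response is elsewhere. To express this, we define the *local width*
$$M_I:=\inf_{p\in\Pi_K}\ \operatorname*{ess\,sup}_{(x,y)\in I\times\mathbb R}|y-p(x)|,\tag{1.3}$$
where the supremum refers to $\rho$, and $M_I:=0$ if $\rho_X(I)=0$.

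Our main result, Theorem 4.5 below, holds for every $\rho$ satisfying (1.1), every finite dyadic partition $\Lambda$ and every $t>0$. With probability at least $1-9e^{-t}$,
$$\|f_\rho-f_{\mathbf z}\|^2\le C\|f_\rho-P_\Lambda f_\rho\|^2+\frac Cm\Big(\sum_{I\in\Lambda\cup\mathcal T_b}M_I^2+M^2(1+t)\Big).\tag{1.4}$$
Here $P_\Lambda$ is the orthogonal projector onto the piecewise polynomials, and $\mathcal T_b$ is the set of branching nodes of the tree of $\Lambda$. If the cells are well sampled, in the sense of Theorem 4.6, the bracket reduces to
$$\sum_{I\in\Lambda}M_I^2+t\max_{I\in\Lambda}M_I^2,\tag{1.5}$$
at the cost of an exponentially small probability. Nothing is then paid for the part of the tree above the cells. The estimator knows none of $\Lambda$, $t$, $M$, $M_I$ and $\rho_X$.

The crude bound $M_I\le M$ already gives (1.2) without Assumption A, without $\mathcal A^\gamma$ and without the logarithm (Corollary 4.8). The local bound can also improve the exponent of convergence (Corollary 4.9).

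Let us compare this with other work.

- For a single linear space of dimension $D$ and an arbitrary marginal, Mourtada, Vaškevičius and Zhivotovskiy [16] obtain the excess risk $M^2(D\log(m/D)+t)/m$ in probability, with an estimator that depends on $M$ and $t$.
- Oracle inequalities for trees are known for fixed design [8, 5] and random design [10, 18]. They measure a partition by its number of cells.
- DeVore, Nowak, Parhi, Petrova and Siegel [7] determine how minimax rates over Besov balls depend on a known noise level, using samples on a grid. Liautaud, Gaillard and Wintenberger [15] adapt to an unknown level. In both, the level is one global number.
- Arlot [2] adapts to a varying noise level when selecting among polynomially many histogram models.
- Kuzborskij and Cesa-Bianchi [14] prove on-line regret bounds over prunings that adapt to local Lipschitz constants, dimensions or losses.

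We know of no earlier bound of the form (1.4) or (1.5), even for $K=0$.

Our estimator is an aggregate of truncated fits, so the counterexample for least squares in [4, §3] does not apply to it. It is not itself a piecewise polynomial on a dyadic partition, and it is more expensive than thresholding. Also, (1.3), like (1.1), measures noise by its amplitude and not by its variance.

The algorithm is described in §2. In §3 we prove lower bounds for the two sums in (1.4), and in §4 we prove the upper bounds.

## 2 Approximating the regression function

### 2.1 Partitions and their cost

Dyadic cubes are half open, except at the upper boundary of $X$, so that the $2^d$ children of a cube partition it. The parent of $I$ is $P(I)$. A *tree* $\mathcal T$ is a finite set of cubes that contains the parent of each of its members other than $X$. Its partition $\Lambda$ consists of the cubes outside $\mathcal T$ whose parent is in $\mathcal T$. The empty tree gives $\Lambda=\{X\}$.

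Let $\mathcal T_b$ be the set of $I\in\mathcal T$ with at least two children of positive measure. We put
$$a(\Lambda):=\|f_\rho-P_\Lambda f_\rho\|^2,\qquad V(\Lambda):=\sum_{I\in\Lambda}M_I^2+\sum_{I\in\mathcal T_b}M_I^2 .$$
We have $M_J\le M_I\le M$ for $J\subset I$. Hence, if $N$ cells of $\Lambda$ have positive measure,
$$V(\Lambda)\le 2M^2N,\tag{2.1}$$
whatever the depth of the tree. It is convenient to set $M_{P(X)}:=M$.

### 2.2 The learning algorithm

Let $n=\lfloor m/5\rfloor\ge m/9$. We use disjoint parts $\mathbf z^1,\mathbf z^2,\mathbf z^3,\mathbf z^4$ of the sample, of sizes $n,2n,n,n$.

**The pilot.** A finite family $S$ of observations *resolves* $x$ in a cube $I\ni x$ if there are coefficients $c_i$, indexed by the observations of $S$ with $x_i\in I$, such that
$$\sum_i|c_i|\le\lambda,\qquad p(x)=\sum_ic_i\,p(x_i)\quad\text{for all }p\in\Pi_K.\tag{2.2}$$
This property persists when $S$ or $I$ is enlarged. If $x$ is not one of the $x_i$, there is a largest cube $Q(x,S)\ni x$ in which $x$ is not resolved.

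Take $S=\mathbf z^1$. If $x$ is one of its points, let $f_0(x)$ be the first response observed there. Otherwise let $Q=Q(x,S)$. Put $f_0(x)=0$ if $Q=X$. If $Q\ne X$, put $f_0(x)=\sum c_iy_i$, where $(c_i)$ is the solution of (2.2) in $P(Q)$ of least Euclidean norm. Polynomial reproduction on the smallest adequately sampled neighborhood is used for uniform random points in [13].

The *residual* of $z=(x,y)$ is $r=r(z):=y-f_0(x)$.

**The skeleton.** For $I\subset X$ let
$$b_I(S):=\max\{|r(z_i)|:\ z_i\in S,\ x_i\in I\},\qquad b_I:=b_I(\mathbf z^2),$$
where an empty maximum is $0$.

Let $I$ be a cube with $b_I>0$. Its *peak* $\xi$ is the location of the first observation that attains $b_I$. Let $I=I_0\supset I_1\supset\cdots$ be the successive cubes containing $\xi$, and let $I_\infty=\{\xi\}$. For $0\le j\le\infty$, let $\mathcal H_j(I)$ consist of those children of the $I_l$, $l<j$, that do not contain $\xi$. Then $I_j$ and the members of $\mathcal H_j(I)$ partition $I$. Define
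$$j(I):=\min\Big\{j:\ \sum_{J\in\mathcal H_j(I)}b_J^2\ge b_I^2\Big\},$$
with $j(I)=\infty$ if no such $j$ exists. Each generation adds $2^d-1$ cubes, so
$$\sum_{J\in\mathcal H_{j(I)}(I)}b_J^2\le2^db_I^2.\tag{2.3}$$

The *successors* of $I$ are $I_{j(I)}$ and the cubes $J\in\mathcal H_{j(I)}(I)$ with $b_J>0$. A single point has no successors. The *skeleton* $\mathcal G$ is generated from $X$ by taking successors, and is empty if $b_X=0$. It is finite, because a successor that is a cube contains fewer observations than its predecessor. Two nodes of $\mathcal G$ are disjoint unless one descends from the other.

Thus one step in $\mathcal G$ refines towards the peak until the sum of the $b_J^2$ has doubled. Passing over chains of cubes in one step recalls the dyadic rings of [6].

**The local fits.** For $I\in\mathcal G$ let
$$A_I:=\{z:\ x\in I,\ |r(z)|\le b_I\}.$$
For $k=1,\dots,n$, deal the observations of $\mathbf z^3$ lying in $A_I$ cyclically into $k$ blocks, in their order of arrival. For each block, let $\hat p\in\Pi_K$ be the least squares fit to the responses with the smallest coefficient norm. Form $T_{b_I}(\hat p-f_0)$, where $T_b$ is truncation to $[-b,b]$. Let $g_{I,k}$ be the pointwise lower median of these $k$ functions on $I$, and $0$ outside $I$.

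**The mixture.** We use exponential weights on a tree, as in [17, 11], with a separate scale at each node. Each $I\in\mathcal G$ carries weights indexed by $k=0,\dots,n$, initially $2^{-k-1}$.

Before the $i$-th observation $z_i$ of $\mathbf z^4$ is read, define, from the bottom of $\mathcal G$ upwards,
$$g^i_{I,0}:=\sum_{J\text{ successor of }I}u_J^i,\qquad g^i_{I,k}:=g_{I,k}\quad(k\ge1),$$
and let $u^i_I$ be the weighted average of the $g^i_{I,k}$. All these functions vanish outside $I$ and are bounded by $b_I$. If $z_i\in A_I$, the $k$-th weight of $I$ is then multiplied by
$$\exp\big(-(r(z_i)-g^i_{I,k}(x_i))^2/(8b_I^2)\big).$$
Otherwise the weights of $I$ do not change. We write $u^i:=u^i_X$, with $u^i:=0$ if $\mathcal G$ is empty.

**Algorithm.**

- Compute $f_0$ from $\mathbf z^1$, the skeleton from $\mathbf z^2$, and the local fits from $\mathbf z^3$.
- Run the mixture on $\mathbf z^4$ and return $f_{\mathbf z}:=f_0+\frac1n\sum_{i=1}^nu^i$.

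## 3 Two lower bounds

We first examine what any estimator must pay. In this section $\hat f$ is an arbitrary estimator, which may depend on the partition and on the numbers $w_I$. The first bound is an instance of Assouad's method.

**Lemma 3.1.** *Fix $\rho_X$, a partition $\Lambda$ and numbers $w_I\ge0$, $I\in\Lambda$. For every $\hat f$ there is a measure $\rho$ with marginal $\rho_X$ such that, on each cell $I$, $f_\rho$ is constant and $|y|\le w_I$, and*
$$\mathbb E\|f_\rho-\hat f\|^2\ge\frac1{16m}\sum_{I\in\Lambda:\ \rho_X(I)\ge1/m}w_I^2 .$$

**Proof.** On the cells in the sum, let $y=\pm w_I$ with mean $\epsilon_I\theta_Iw_I$, where $\theta_I=(4m\rho_X(I))^{-1/2}\le1/2$ and the $\epsilon_I$ are independent uniform signs. Elsewhere let $y=0$.

If two sign patterns differ only at $I$, the Kullback–Leibler divergence between the laws of the sample is at most
$$m\rho_X(I)\,\theta_I\log\frac{1+\theta_I}{1-\theta_I}\le4m\rho_X(I)\theta_I^2=1.$$
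By Pinsker's inequality, these laws have a common part of mass at least $1-2^{-1/2}>1/4$. Since $(v-c)^2+(v+c)^2\ge2c^2$, the average squared error on $I$ is at least $\frac14\rho_X(I)\theta_I^2w_I^2=w_I^2/(16m)$. ∎

For general marginals the interior of the tree also has a cost, even without noise. Let $\mathcal T$ be a tree, and let $w_I\ge0$, $I\in\mathcal T$, satisfy $w_J\le w_I$ for $J\subset I$. Put
$$U(w):=\max_{\mathcal F}\sum_{I\in\mathcal F}w_{P(I)}^2,\tag{3.1}$$
where $\mathcal F$ ranges over the families of disjoint cubes whose parents are in $\mathcal T$.

**Lemma 3.2.** *Let $2\le\#\Lambda\le m$. For every $\hat f$ there is a measure $\rho$ such that $y=f_\rho(x)$ is constant on each cell of $\Lambda$, $|y|\le w_X$, $M_I\le w_I$ for $I\in\mathcal T$, and*
$$\mathbb E\|f_\rho-\hat f\|^2\ge\frac{U(w)}{8m}\ge\frac{\sum_{I\in\mathcal T}w_I^2}{8m(1+\log\#\mathcal T)}.$$

**Proof.** By adding cells of $\Lambda$, we may assume that the maximizing family $\mathcal F$ partitions $X$. It has between $2$ and $m$ members. Give mass $1/m$ to each member, except for one with the smallest $w_{P(I)}$, which receives the remaining mass. Let $y=\epsilon_Iw_{P(I)}$ on $I\in\mathcal F$, with independent uniform signs.

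A cube $J\in\mathcal T$ either lies in a member of $\mathcal F$, or is a union of members whose parents lie in $J$. In both cases $M_J\le w_J$. A member of mass $1/m$ is unobserved with probability $(1-1/m)^m\ge1/4$, and then its average squared error is at least $w_{P(I)}^2/m$. These members carry at least half of $U(w)$, which gives the first inequality.

If $v$ is the $j$-th largest weight, the tree $\{I:w_I\ge v\}$ has a partition with at least $j$ cells. Hence $v^2\le U(w)/j$. Summing over $j$ gives the second inequality. ∎

## 4 Results in probability for general measures

### 4.1 Estimates for the empirical quantities

Our first tool turns a leave-one-out bound into an exponential estimate. Its proof is the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1], combined with monotonicity.

**Lemma 4.1.** *Let $\Phi(S,z)\in[0,H]$ be a measurable function of an unordered finite family $S$ and a point $z$, which does not increase when $S$ is enlarged. Suppose that, almost surely for independent samples $S$ from $\rho$ of any size,*
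$$\sum_{z_i\in S}\Phi(S\setminus z_i,z_i)\le v.\tag{4.1}$$
*For a sample $S_n$ of size $n$, put $\mu=\int\Phi(S_n,z)\,d\rho$. Then*
$$\mathbb E\mu\le v/n,\qquad\mathbb P\{\mu>(4v+8Ht)/n\}\le e^{-t}.$$

**Proof.** Exchangeability of $n+1$ observations gives the first claim. For the second, scale so that $H=1$. Let $S_j$ be the unordered family of the first $j$ observations, and put
$$\Phi_j=\Phi(S_{j-1},z_j),\qquad \mu_j=\int\Phi(S_{j-1},z)\,d\rho\ge\mu.$$
All products below run over $n/2<j\le n$.

Since $2^{-s}\le1-s/2$ on $[0,1]$, successive conditioning on the past gives $\mathbb E\prod e^{\mu_j/2}2^{-\Phi_j}\le1$.

Given $S_j,z_{j+1},\dots,z_n$, the variables $\Phi_{j+1},\dots,\Phi_n$ are known, and $\Phi_j$ has mean at most $v/j$ by (4.1). Since $2^s\le1+s$ on $[0,1]$, we get $\mathbb E\prod2^{\Phi_j}\le\prod(1+v/j)\le e^v$.

The Cauchy–Schwarz inequality now yields $\mathbb Ee^{n\mu/8}\le\mathbb E\prod e^{\mu_j/4}\le e^{v/2}$. Markov's inequality completes the proof. ∎

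Let $\ell$ be the least nonnegative integer with $2^\ell\ge4dK^2$. The *test cubes* of $I$ are its $2^{\ell d}$ dyadic subcubes of generation $\ell$.

**Lemma 4.2.**

(i) *Almost surely, for $\rho$-almost every $z$, we have $|r(z)|\le(1+\lambda)M$, and $|r(z)|\le(1+\lambda)M_I$ for every cube $I$ in which $\mathbf z^1$ resolves $x$.*

(ii) *In any finite family, at most $\lambda$ of the points in a cube $I$ fail to be resolved in $I$ by the others.*

(iii) *A family that meets every test cube of $I$ resolves every $x\in I$ in $I$.*

**Proof.** (i) If $x$ is resolved in $I$, the observations used in $f_0(x)$ lie in $I$. For every $p\in\Pi_K$ we then have
$$r=(y-p(x))-\sum c_i(y_i-p(x_i)).$$
Apply this to a minimizing sequence in (1.3), for each of the countably many cubes. The first bound follows from $|f_0|\le\lambda M$.

(ii) Among the functionals $p\mapsto p(x_i)$ with $x_i\in I$, choose a basis of their span with maximal absolute determinant, as in Auerbach's lemma. By Cramer's rule, each remaining functional is a combination of these at most $\lambda$ functionals with coefficients in $[-1,1]$.

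(iii) This is clear for $K=0$. Let $K\ge1$, so that $\lambda\ge2$. On a cube of side $s$, Markov's polynomial inequality gives $\|\partial_jp\|_\infty\le2K^2s^{-1}\|p\|_\infty$. The oscillation of $p$ on a test cube is therefore at most $\frac12\|p\|_{L_\infty(I)}$, and so $|p(x)|\le2\max_{x_i\in I}|p(x_i)|$. The Hahn–Banach theorem gives (2.2). ∎

Next, fix $\mathbf z^1$, $\mathbf z^2$ and $J\in\mathcal G$. Let $h_J(x)$ be the conditional mean of $r$ given $x$ and $z\in A_J$, taken to be $0$ where it is undefined. Then $|h_J|\le b_J$. With $\|g\|_J^2:=\int_{A_J}g(x)^2d\rho$, we have
$$\int_{A_J}(r-g)^2d\rho=\int_{A_J}(r-h_J)^2d\rho+\|g-h_J\|_J^2.\tag{4.2}$$
Let $n_J$ be the number of observations of $\mathbf z^3$ in $A_J$. The next lemma combines the leverage argument of [9] and [16, Theorem 1] with the usual median argument.

**Lemma 4.3.** *For $p\in\Pi_K$ put*
$$\varepsilon_{J,k}:=\|p-f_0-h_J\|_J^2+8\lambda b_J^2\rho(A_J)\frac k{n_J+1}.$$
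*Conditionally on $n_J$,*
$$\mathbb E\|g_{J,1}-h_J\|_J^2\le\varepsilon_{J,1},\qquad\mathbb P\{\|g_{J,k}-h_J\|_J^2>32\varepsilon_{J,k}\}\le e^{-k/32}.$$

**Proof.** We may assume $\rho(A_J)>0$. Take $N+1$ independent observations from $\rho(\cdot\,|A_J)$. Let $\hat p$ be their least squares fit, and $\hat p_i$ the fit without the $i$-th observation. The diagonal entries $\pi_i$ of the least squares projection matrix satisfy $0\le\pi_i\le1$ and $\sum\pi_i\le\lambda$.

If $y_i$ is replaced by $\hat p_i(x_i)$, then $\hat p_i$ becomes a least squares fit to all $N+1$ points. By linearity,
$$y_i-\hat p(x_i)=(1-\pi_i)(y_i-\hat p_i(x_i)).$$
The number $d_i=|r(z_i)-T_{b_J}(\hat p_i-f_0)(x_i)|$ is at most $\min\{2b_J,|y_i-\hat p_i(x_i)|\}$. Therefore
$$\sum d_i^2\le\sum\big[(1-\pi_i)^2d_i^2+2\pi_id_i^2\big]\le\sum(y_i-p(x_i))^2+8\lambda b_J^2.$$
By exchangeability and (4.2), the truncated fit $g$ from a block of size $N$ satisfies
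$$\mathbb E\|g-h_J\|_J^2\le\|p-f_0-h_J\|_J^2+8\lambda b_J^2\rho(A_J)/(N+1).$$
Each of the $k$ blocks has $N+1\ge(n_J+1)/k$, so the right side is at most $\varepsilon_{J,k}$. This proves the first claim.

Call a block bad if its squared error exceeds $8\varepsilon_{J,k}$. Blocks are bad independently, each with probability at most $1/8$. By Hoeffding's inequality, at most $k/4$ are bad, except with probability $e^{-k/32}$. At each $x$, at least $k/2$ fits are as far from $h_J(x)$ as the median is, and at least $k/4$ of those are then good. Hence
$$\tfrac k4(g_{J,k}-h_J)^2\le\sum_{\text{good }g}(g-h_J)^2.$$
Integration over $A_J$ gives the second claim. ∎

### 4.2 Comparison with a fixed partition

Fix a tree $\mathcal T$ with partition $\Lambda$. The set $\mathcal T':=\mathcal G\cap\mathcal T$ is closed under predecessors in $\mathcal G$. Let $\Lambda'$ be the set of maximal nodes of $\mathcal G\setminus\mathcal T$. These are disjoint, and each lies in one cell of $\Lambda$.

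The doubling rule gives
$$\sum_{I\in\mathcal T'}b_I^2\le2\sum_{J\in\Lambda'}b_J^2.\tag{4.3}$$
To see this, consider the increments $\sum_{J\text{ successor of }I}b_J^2-b_I^2$ for $I\in\mathcal T'$. They are nonnegative, and by telescoping their sum is at most $\sum_{\Lambda'}b_J^2$. If $j(I)<\infty$, the increment is at least $b_I^2$. If $j(I)=\infty$, we charge $b_I^2$ to the point $I_\infty\in\Lambda'$, which has only one predecessor.

Put
$$A:=\bigcup_{J\in\Lambda'}A_J,\qquad D:=\int_{Z\setminus A}r^2d\rho,\qquad\Theta:=D+\frac1n\sum_{J\in\Lambda'}b_J^2 .$$

**Lemma 4.4.** *Fix $\mathbf z^1,\mathbf z^2$ and $B$ such that $|r|\le B$ almost everywhere and $b_X\le B$. Then, with respect to $\mathbf z^3$ and $\mathbf z^4$,*
$$\mathbb E\|f_\rho-f_{\mathbf z}\|^2\le a(\Lambda)+C\Theta,\tag{4.4}$$
$$\mathbb P\big\{\|f_\rho-f_{\mathbf z}\|^2>C\big(a(\Lambda)+\Theta+B^2t/n\big)\big\}\le4e^{-t}.\tag{4.5}$$

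**Proof.** The case $B=0$ is trivial. Let $h=f_\rho-f_0=\mathbb E(r\,|\,x)$. By convexity,
$$\|f_\rho-f_{\mathbf z}\|^2\le\frac1n\sum_i\|u^i-h\|^2.\tag{4.6}$$
On $J\in\Lambda'$ we use Lemma 4.3 with $p$ the polynomial piece of $P_\Lambda f_\rho$. There are four steps.

**1. A deterministic bound.** The function $\exp(-s^2/(8b_I^2))$ is concave for $|s|\le2b_I$. An update at $I$ therefore multiplies the total weight by at most $\exp(-(r(z_i)-u_I^i(x_i))^2/(8b_I^2))$. Comparing the final total weight with its $k$-th term gives
$$\sum_{z_i\in A_I}(r(z_i)-u_I^i(x_i))^2\le\sum_{z_i\in A_I}(r(z_i)-g^i_{I,k}(x_i))^2+6(k+1)b_I^2,\tag{4.7}$$
where $z_i$ ranges over $\mathbf z^4$.

Choose any $k_J\in\{1,\dots,n\}$ for $J\in\Lambda'$, and let $g=\sum_Jg_{J,k_J}$. Define $L=(r-g)^2$ on $A$ and $L=4r^2$ outside $A$. Starting from the root, apply (4.7) with $k=0$ on $\mathcal T'$ and with $k=k_J$ on $\Lambda'$.

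An observation leaves this recursion at $I\in\mathcal T'$ if it lies in $A_I$ but in no $A_J$ with $J$ a successor of $I$. It then lies outside $A$, and $|g^i_{I,0}(x_i)|\le|r(z_i)|$, so its term is at most $L(z_i)$. The same argument applies, with $u^i$, to observations that never enter the recursion. Using (4.3), we obtain
$$\sum_i(r(z_i)-u^i(x_i))^2\le\sum_iL(z_i)+24\sum_{J\in\Lambda'}k_Jb_J^2.\tag{4.8}$$

**2. The expectation.** Take all $k_J=1$. Since $n_J$ is binomial, $\mathbb E[\rho(A_J)/(n_J+1)]\le1/n$. Lemma 4.3 and (4.2) give
$$\mathbb E\int L\,d\rho\le\int(y-P_\Lambda f_\rho)^2d\rho+\frac{8\lambda}n\sum_{J\in\Lambda'}b_J^2+4D.$$
Take expectations in (4.8), divide by $n$, and subtract $\int(y-f_\rho)^2d\rho$. With (4.6), this gives (4.4).

**3. The number of blocks.** Now let $k_J$ be the least $k$ with $\|g_{J,k}-h_J\|_J^2\le32\varepsilon_{J,k}$. The left side never exceeds $4b_J^2\rho(A_J)$, so $k=n$ qualifies. Put
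$$F:=\sum_{J\in\Lambda'}\|g_{J,k_J}-h_J\|_J^2,\qquad R:=\sum_{J\in\Lambda'}b_J^2\Big(\frac{k_J}n+\rho(A_J)\min\Big\{1,\frac{k_J}{n_J+1}\Big\}\Big).$$
For $x\in J$ we have $h-h_J=\mathbb E[(r-h_J)\chi_{Z\setminus A}\,|\,x]$, and $|r-h_J|\le2|r|$ outside $A$. Hence
$$\sum_J\|h-h_J\|_J^2\le4D,\qquad F\le64a(\Lambda)+256D+256\lambda R.\tag{4.9}$$

Given all the counts $n_J$, the $k_J$ are independent, because the $A_J$ are disjoint. By Lemma 4.3, they are stochastically dominated by $\kappa_J=1+32E_J$, where the $E_J$ are standard exponential variables, independent of each other and of the sample. Since $R$ increases in each $k_J$, we may replace $k_J$ by $\kappa_J$ when bounding its tail.

Given the $\kappa_J$, Lemma 4.1 applies to
$$\Phi(S,z)=\sum_Jb_J^2\chi_{A_J}(z)\min\Big\{1,\frac{\kappa_J}{\#(S\cap A_J)+1}\Big\},$$
with $H=B^2$ and $v=\sum\kappa_Jb_J^2$. Moreover, $\mathbb Ee^{sE_J/2}\le2^s$ for $s\in[0,1]$. Taking $s=b_J^2/B^2$ shows that $\sum b_J^2E_J\le2\sum b_J^2+2B^2t$, except with probability $e^{-t}$. Thus, except with probability $2e^{-t}$,
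$$R\le\frac Cn\Big(\sum_{J\in\Lambda'}b_J^2+B^2t\Big).\tag{4.10}$$

**4. The last subsample.** Fix $\mathbf z^3$ and let $\eta=1/(32B^2)$. We use a standard martingale conversion; see [12] and the references there. The variable
$$Y_i=(r(z_i)-u^i(x_i))^2-(r(z_i)-h(x_i))^2$$
satisfies $|Y_i|\le4B^2$. Given the past, it has mean $\|u^i-h\|^2$ and second moment at most $16B^2\|u^i-h\|^2$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the conditional mean of $e^{-\eta Y_i}$ is at most $e^{-\eta\|u^i-h\|^2/2}$. Hence, except with probability $e^{-t}$,
$$\tfrac12\sum_i\|u^i-h\|^2\le\sum_iY_i+32B^2t.$$

Let $G=(r-g)^2-(r-h)^2$ on $A$ and $G=4r^2$ outside $A$. Then $L-(r-h)^2\le G$ and $|G|\le4B^2$. By (4.2) and (4.9),
$$\int G\,d\rho\le F+4D,\qquad\int G^2d\rho\le16B^2(2F+9D).$$
The same exponential bound, applied to $e^{\eta G}$, gives $\sum_iG(z_i)\le n(2F+9D)+32B^2t$, except with probability $e^{-t}$. Together with (4.6) and (4.8), these two estimates yield
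$$\|f_\rho-f_{\mathbf z}\|^2\le4F+18D+48R+128B^2t/n .$$
Now (4.5) follows from (4.9) and (4.10). ∎

### 4.3 Learning on adaptive partitions

We can now state the main results. The estimator does not depend on $\Lambda$, so each bound may be applied to the most favorable partition that satisfies its hypotheses.

**Theorem 4.5.** *Let $\rho$ satisfy (1.1). For every finite dyadic partition $\Lambda$ and every $t>0$, with probability at least $1-9e^{-t}$,*
$$\|f_\rho-f_{\mathbf z}\|^2\le C\Big(a(\Lambda)+\frac{V(\Lambda)+M^2(1+t)}m\Big).$$
*Moreover,*
$$\mathbb E\|f_\rho-f_{\mathbf z}\|^2\le a(\Lambda)+C\,\frac{V(\Lambda)+M^2}m .$$

**Theorem 4.6.** *Assume in addition that, in every cell of $\Lambda$ of positive measure, all test cubes have measure at least $\delta>0$. Then, with probability at least $1-8e^{-t}-\delta^{-1}e^{-m\delta/9}$,*
$$\|f_\rho-f_{\mathbf z}\|^2\le C\Big(a(\Lambda)+\frac1m\sum_{I\in\Lambda}M_I^2+\frac tm\max_{I\in\Lambda}M_I^2\Big).$$
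*Moreover,*
$$\mathbb E\|f_\rho-f_{\mathbf z}\|^2\le a(\Lambda)+\frac Cm\sum_{I\in\Lambda}M_I^2+CM^2e^{-m\delta/9}.$$

If $\delta\ge9\log m/m$, the last bound matches Lemma 3.1 up to a constant, for every choice of the $w_I$, since one may take $M$ there to be the largest $w_I$ over the cells of positive measure. When $\rho_X$ has a density bounded below, this covers all partitions whose cells have volume at least a sufficiently large multiple of $\log m/m$.

In view of Lemma 4.4, we must control $\Theta$ by quantities attached to the cells of $\Lambda$. This is done in the next lemma, which we prove after the theorems.

**Lemma 4.7.** *Fix $\mathbf z^1$ and $B$ with $|r|\le B$ almost everywhere, and numbers $0\le w_I\le B$, $I\in\Lambda$. Put*
$$W=\sum_{I\in\Lambda}w_I^2,\qquad\psi(z)=(|r(z)|-w_I)_+\ \text{ for }x\in I\in\Lambda,\qquad\Psi=\int\psi^2d\rho .$$
*Then, with respect to $\mathbf z^2$,*
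$$\mathbb E\Theta\le C(W/n+\Psi),\qquad\mathbb P\{\Theta>C(W/n+\Psi+B^2t/n)\}\le4e^{-t}.$$

**Proof of Theorem 4.5.** Take $B=(1+\lambda)M$ and $w_I=(1+\lambda)M_I$. By Lemmas 4.4 and 4.7, only $\Psi$ remains to be estimated.

Let $\Phi(S,z)=0$ if $S$ resolves $x$ in its cell of $\Lambda$. Otherwise let $\Phi(S,z)=M_{P(Q)}^2$, where $Q=Q(x,S)\in\mathcal T\cup\Lambda$. By Lemma 4.2(i),
$$\psi(z)^2\le(1+\lambda)^2\Phi(\mathbf z^1,z).$$
Enlarging $S$ shrinks $Q$, so it does not increase $\Phi$.

Consider the nonzero terms in (4.1). By Lemma 4.2(ii), a given cube $Q$ occurs in at most $\lambda$ of them. If $Q\ne X$ occurs, then both $Q$ and $P(Q)\setminus Q$ contain observations, so almost surely $P(Q)\in\mathcal T_b$. Thus (4.1) holds with
$$v=\lambda\Big(M^2+2^d\sum_{I\in\mathcal T_b}M_I^2\Big).$$
Lemma 4.1 with $H=M^2$ now bounds $\Psi$ in expectation and in probability. The exceptional probabilities add up to $(4+4+1)e^{-t}$. ∎

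**Proof of Theorem 4.6.** Keep the same $w_I$. The cells of positive measure have at most $1/\delta$ test cubes in total, and $\mathbf z^1$ misses each with probability at most $e^{-n\delta}$.

If none is missed, Lemma 4.2(i) and (iii) give $\Psi=0$, and we may take $B=\max_Iw_I$. Lemmas 4.4 and 4.7 then give the first claim.

For the second, note that $\psi$ vanishes on a cell unless one of its own test cubes is missed. Hence $\mathbb E\Psi\le(1+\lambda)^2M^22^{\ell d}e^{-n\delta}$, and the same two lemmas apply with $B=(1+\lambda)M$. ∎

**Proof of Lemma 4.7.** We proceed in three steps.

**1. The structure of $\Lambda'$.** A cell with $b_I=0$ contains no member of $\Lambda'$. Let $I\in\Lambda$ have $b_I>0$. We claim that, for some $j_I\le j(I)$, the members of $\Lambda'$ in $I$ are $I_{j_I}$ and the cubes $J\in\mathcal H_{j_I}(I)$ with $b_J>0$.

If $I\in\Lambda'$, take $j_I=0$. Otherwise $I\neq X$, and we let $Q$ be the smallest member of $\mathcal T'$ containing $I$. No successor of $Q$ contains $I$, since it would either equal $I$ or be a smaller member of $\mathcal T'$. Therefore $I=Q_l$ for some $0<l<j(Q)$. The cubes $I$ and $Q$ then have the same peak, $b_I=b_Q$, and $\mathcal H_j(I)\subset\mathcal H_{j+l}(Q)$ for all $j$. The claim follows with $j_I=j(Q)-l$.

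Put $\Sigma:=\sum_{I\in\Lambda}b_I^2$. By (2.3) and the definition of $\psi$,
$$\sum_{J\in\Lambda'}b_J^2\le(2^d+1)\Sigma,\qquad\Sigma\le2W+2\sum_{z_i\in\mathbf z^2}\psi(z_i)^2 .\tag{4.11}$$
The last sum has mean $2n\Psi$. Since $\psi\le B$ and $e^s\le1+2s$ on $[0,1]$, it is at most $4n\Psi+B^2t$, except with probability $e^{-t}$.

The claim also shows that, if $z\notin A$, $r(z)\ne0$ and $x\in I\in\Lambda$, then either $|r|>b_I$, or
$$x\in J\in\mathcal H_{j(I)}(I)\quad\text{and}\quad b_J<|r|\le b_I\quad\text{for some }J.\tag{4.12}$$
Let $D_0$ and $D_1$ be the integrals of $r^2$ over the sets described by these two alternatives. Then $D\le D_0+D_1$.

**2. The term $D_0$.** For $x\in I\in\Lambda$, let $\Phi(S,z)=w_I^2$ if $|r|>b_I(S)$, and $0$ otherwise. Then
$$D_0\le2\Psi+2\int\Phi(\mathbf z^2,z)\,d\rho.$$
In each cell, at most one observation has a larger absolute residual than all the others. So Lemma 4.1 applies with $v=W$ and $H=B^2$. It gives the required bounds for $D_0$, with exceptional probability $e^{-t}$.

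**3. The term $D_1$.** Condition (4.12) is not monotone in the sample, because a new observation can move the peak. We therefore split $\mathbf z^2$ into halves $S'$ and $S''$, and treat first the cells whose peak observation belongs to $S'$.

Fix $S'$. For every $I\in\Lambda$ with $v_I:=b_I(S')>0$, let $\mathcal H'_j(I)$ be the families built from the peak of $S'$ in $I$. Define $\Phi(S,z)=r^2$ if, for such an $I$, some finite $j\ge1$ and some $J\in\mathcal H'_j(I)\setminus\mathcal H'_{j-1}(I)$,
$$x\in J,\qquad b_J(S)<|r|\le v_I,\qquad\sum_{J'\in\mathcal H'_{j-1}(I)}b_{J'}(S)^2<v_I^2 .\tag{4.13}$$
Otherwise let $\Phi(S,z)=0$. This function is at most $B^2$ and does not increase with $S$.

If the peak observation of $I$ lies in $S'$, then $v_I=b_I$ and $\mathcal H'_j(I)=\mathcal H_j(I)$. By the definition of $j(I)$, condition (4.12) then implies (4.13) with $S=S''$. These cells therefore contribute at most $\int\Phi(S'',z)\,d\rho$ to $D_1$.

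To check (4.1), consider the observations in one cell $I$ for which $\Phi(S\setminus z_i,z_i)>0$. Each is the unique maximizer of $|r|$ in its cube $J$, and contributes $b_J(S)^2\le v_I^2$. Let $j$ be the largest generation that occurs. It contributes at most $(2^d-1)v_I^2$. Removing an observation of that generation does not affect the cubes of $\mathcal H'_{j-1}(I)$. The last condition in (4.13) therefore shows that the earlier generations together contribute less than $v_I^2$.

Hence (4.1) holds with $v=2^d\sum_Iv_I^2\le2^d\Sigma$. We apply Lemma 4.1 conditionally on $S'$, and then exchange the roles of $S'$ and $S''$. This gives
$$\mathbb ED_1\le\frac Cn\,\mathbb E\Sigma,\qquad\mathbb P\Big\{D_1>\frac Cn(\Sigma+B^2t)\Big\}\le2e^{-t}.$$
Combining this with (4.11) and Step 2 proves the lemma. ∎

We close with some consequences. The first uses only $M_I\le M$.

**Corollary 4.8.** *Let $\rho$ satisfy (1.1), let $s>0$, and suppose that $\inf_{\#\Lambda\le N}\|f_\rho-P_\Lambda f_\rho\|\le R_0N^{-s}$ for all $N\ge1$. Then*
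$$\mathbb P\Big\{\|f_\rho-f_{\mathbf z}\|>C(R_0+M)\,m^{-\frac s{2s+1}}\Big\}\le9\exp\big(-m^{\frac1{2s+1}}\big),$$
*and $\mathbb E\|f_\rho-f_{\mathbf z}\|^2\le C(R_0+M)^2m^{-\frac{2s}{2s+1}}$.*

**Proof.** Use Theorem 4.5 and (2.1) with $t=m^{1/(2s+1)}$ and $N=\lceil t\rceil$. ∎

Every $f_\rho\in\mathcal B^s$ satisfies this hypothesis for some $R_0$, by [4, (2.9), (2.19), (2.20)].

The second consequence shows that local widths can change the exponent. It concerns noise confined to a thin set, which may carry any share of $\rho_X$.

**Corollary 4.9.** *Let $M=1$, $\alpha>0$ and $0<d'<d$. Suppose that on each dyadic cube of side $2^{-j}$, $f_\rho$ is uniformly within $L_02^{-j\alpha}$ of an element of $\Pi_K$. Suppose also that $y=f_\rho(x)$ almost surely outside a set $\Gamma$ that meets at most $L_02^{jd'}$ such cubes, for each $j$. Put $\nu=\max\{2\alpha+d',d\}$. Then, for every $\rho_X$, with probability at least $1-9e^{-t}$,*
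$$\|f_\rho-f_{\mathbf z}\|^2\le C\big(m^{-2\alpha/\nu}+t/m\big),$$
*where $C$ also depends on $\alpha,d'$ and $L_0$.*

**Proof.** Let $\Lambda$ be the uniform partition of level $j$, with $j$ the largest integer such that $2^{j\nu}\le m$. Then $a(\Lambda)\le C2^{-2j\alpha}$ and
$$V(\Lambda)\le C\sum_{l\le j}\big(2^{ld'}+2^{l(d-2\alpha)}\big)\le C2^{j(\nu-2\alpha)}\le Cm2^{-2j\alpha}.$$
Apply Theorem 4.5. ∎

With the same approximation rate, a bound that charges each cell by the global noise level gives only $m^{-2\alpha/(2\alpha+d)}$. Since $\nu<2\alpha+d$, the gain is a power of $m$.

**Remark 4.10.** For $K=0$, Theorem 4.5 holds with $V(\Lambda)$ replaced by the quantity $U$ of (3.1), computed from $w_I=M_I$. Indeed, each cube $Q(x_i,S\setminus z_i)$ then contains exactly one observation, so these cubes are disjoint, and the proof works with $v=M^2+U$. Also $\sum_{I\in\Lambda}M_I^2\le M^2+U$. This matches Lemma 3.2 up to a constant, for every tree and every profile allowed there. For $K\ge1$ and general marginals, our upper and lower bounds may differ by the logarithmic factor in that lemma.

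**Remark 4.11.** Under Assumption A, with a known bound on $C_A$, the condition in Theorem 4.6 can be weakened to $\rho_X(I)\ge\delta$ for $I\in\Lambda$. To do so, replace the bound $\lambda$ in (2.2) by $\max\{\lambda,2\sqrt\lambda\,C_A\}$, which changes only constants in the proofs.

By [4, (4.22)], the empirical Gram matrix of the orthonormal basis on $I$, computed from $\mathbf z^1$, is within $1/2$ of the identity, except with probability $2\lambda^2e^{-cn\rho_X(I)}$. Also, $I$ contains at most $2n\rho_X(I)$ points of $\mathbf z^1$, except with probability $e^{-n\rho_X(I)/3}$. When both hold,
$$\|p\|_{L_\infty(I)}^2\le\lambda C_A^2\rho_X(I)^{-1}\|p\chi_I\|^2\le4\lambda C_A^2\max_{x_i\in I}p(x_i)^2,\qquad p\in\Pi_K.$$
This takes the place of Lemma 4.2(iii). Theorem 4.6 follows with $Ce^{-cm\delta}$ in place of $e^{-m\delta/9}$, and with constants that also depend on $C_A$.
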